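# Graph-Based Closed Form: An Abel–Ruffini Theorem for Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact formulas are among the most useful results of queueing theory, but when none is known, it is rarely clear whether one exists. We decide whether a formula in radicals exists for two families of models whose rates are free variables on the edges of a graph.

First, we consider irreducible Markov chains with finitely many phases, bounded level-independent jumps and a finite boundary, with all rates free. We prove that the algebraic degree of every stationary probability, and of the mean level, is a product of binomial coefficients determined by the smallest source sets of cuts. The Galois group is a product of symmetric groups.

Second, we consider the M/G/$c$ queue in which all servers share an arbitrary service diagram with $p$ phases and free rates. Its mean waiting time is solvable by radicals if and only if $c=1$, or $p\le2$, or $(c,p)=(2,3)$ and no job can finish in a single phase. In particular, for every $c\ge2$, the Pollaczek–Khinchine formula has no analogue in radicals, already for three-phase hyperexponential service.

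## 1 Introduction

Queueing theory has a long catalogue of models that can be solved in closed form. It has a longer list of models, headed by the multiserver queue, for which no formula has been found. The border between the two is known mostly from experience.

Comte and Grosof [1] proposed to treat the rates of a Markov chain as free variables, and to ask what the transition graph alone implies about the stationary distribution. They showed that the simplest product-form relationships correspond exactly to cuts with one source state on each side. They also noted that some quasi-birth-and-death (QBD) processes can be solved by cuts and others cannot.

We use this viewpoint to locate the border. We show that the *number* of sources of the best cuts determines the algebraic complexity of the stationary distribution, whatever method is used to compute it. Consider a QBD process with free rates whose phase graph is strongly connected and of period one. Among the cuts separating low levels from high levels, let $u$ be the least number of sources on the lower side, and $d$ the least number on the upper side. Then every stationary probability has degree

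$$\binom{u+d-1}{u}$$

over the field of rates. It is rational if and only if $d=1$. It is solvable by radicals if and only if $d=1$ or $u+d\le5$.

In a queue with identical servers, the rates of the chain are tied to one another, so this result does not apply. The graph with free rates is then the phase diagram of one server. We classify these diagrams as well, for the usual M/G/$c$ queue with no added parameters.

### 1.1 Contributions

- **Free rates.** Theorem 4 gives the degree and Galois group of each stationary probability of a level-homogeneous chain whose rates, including those at the boundary, are free. The phase graph may be reducible or periodic.
- **Identical servers.** Theorem 8 determines, for every service diagram with free rates and every number of servers, whether the mean waiting time under Poisson arrivals is rational, solvable by radicals, or neither.

Sections 3.2 and 5 give examples. The negative results concern formulas valid on an open set of rates. They do not exclude simplifications at special rates, or representations by series and contour integrals.

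### 1.2 Prior work

**Explicit matrix-geometric solutions.** Several structural conditions are known to give an explicit solution of a QBD process. They include rank-one blocks [2] and unidirectional phases [3, 4]. These conditions are sufficient only. The representation of a stationary distribution through the roots of a determinant is classical [5]. Etessami and Yannakakis [6] gave recursive Markov chains whose termination probabilities are not solvable by radicals.

**Multiserver queues.** Hokstad [7], de Smit [8] and Bertsimas [9] reduce multiserver queues with rational service transforms to root-finding and linear algebra. The decomposition into modes in Section 4 comes from this literature. Gupta et al. [10] showed that two moments of the service time do not determine the mean waiting time. We know of no earlier proof that the roots cannot be eliminated from the mean, as they are for one server. Our proof applies a light-traffic computation, in the spirit of [11], to the algebraic conjugates of the stationary distribution.

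**Galois groups of sparse equations.** Obtaining a symmetric group from a transposition and a transitivity property is a standard method [12]. Esterov [13] used it for general sparse polynomial systems, and the first part of the proof of Proposition 6 is close to his theorem. We give a direct argument for the determinants that we need. Faust and Liu [14] study the irreducibility of related determinants.

## 2 Model and definitions

### 2.1 Level-homogeneous chains

A *phase graph* is a finite directed multigraph $H=(V,E)$ in which each edge $e$ has a *jump* $\ell(e)\in\mathbb Z$. The jump of a cycle is the sum of the jumps of its edges.

**Definition 1.** A *level-homogeneous chain* over $H$ is an irreducible continuous-time Markov chain on $(\{1,2,\dots\}\times V)\cup\mathcal B$ with the following properties.

- For $n\ge1$, each edge $e:v\to w$ gives a transition from $(n,v)$ to $(n+\ell(e),w)$ at rate $q_e>0$. No other transition leaves $(n,v)$.
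- The *boundary* $\mathcal B$ is finite. It contains the pairs $(n,w)$ with $n\le0$ reached in this way, and possibly other states. Finitely many transitions start in $\mathcal B$.

The chain has *free rates* if the $q_e$ and the rates of the transitions starting in $\mathcal B$ are independent variables.

Rates are *stable* if the chain is positive recurrent. We then write $\pi$ for the stationary distribution. The *mean level* is $\sum_{n\ge1}\sum_v n\pi_{n,v}$.

### 2.2 Closed form

A vector $q$ of positive values of the free variables is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost all vectors are generic.

A performance measure has *minimal polynomial* $\Phi\in\mathbb Q(q)[X]$ if $\Phi$ is irreducible over $\mathbb C(q)$ and the measure is a root of $\Phi$ at every generic stable $q$. Its *degree* and *Galois group* are those of $\Phi$ over $\mathbb C(q)$. It is *rational* if the degree is one, and *solvable by radicals* if the group is solvable.

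If the group is not solvable, no root of $\Phi$ can be obtained from the rates and constants by arithmetic operations and radicals. Allowing exponentials, logarithms and indefinite integrals does not change this [15].

We use the following standard fact under the name *specialization*. Substitute elements of a field $K'\supseteq\mathbb C$ for the parameters of a polynomial. If the result has the same degree and simple roots, its Galois group over $K'$ is a subgroup of the original one.

### 2.3 Outer roots

Let $q_v$ be the total rate of the edges leaving phase $v$, and define

$$L(z)_{vw}=q_v\mathbf 1[v=w]-\sum_{e:v\to w}q_ez^{\ell(e)},\qquad \Pi(z)_v=\sum_{n\ge1}\pi_{n,v}z^n.$$

The zeros of $\det L$ with $|z|>1$ are the *outer roots*. Let $\Omega$ be the monic polynomial with these zeros, counted with multiplicity. Let $K$ be the field generated by the rates, and $K^+$ the field generated by $K$ and the coefficients of $\Omega$.

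**Lemma 2.** *Consider stable rates, free or not, with $\det L\not\equiv0$.*

1. *The row vector $\Pi$ is a $K(z)$-linear function of $(\pi_b)_{b\in\mathcal B}$, and $\Omega\Pi$ is a polynomial.*
2. *The stationary probabilities and the mean level belong to $K^+$.*
3. *A field isomorphism that maps the rates and $\Omega$ to other stable rates and their polynomial $\Omega$ also maps the stationary distribution and mean level to theirs.*

*Proof.* Let $Q$ be the generator. For $y\in\mathbb C^{\mathcal B}$, put $\beta_y(z)_w=\sum_nz^n\sum_by_bQ_{b,(n,w)}$, a Laurent polynomial. The balance equations at the states of the form $(n,w)$ say that $\Pi L=\beta_y$ for $y=\pi|_{\mathcal B}$. Since $\Pi$ converges absolutely on the closed unit disk, part 1 follows.

The remaining boundary states are entered only from $\mathcal B$. So $y$ satisfies their balance equations and the condition $\Omega\beta_yL^{-1}\in z\,\mathbb C[z]^V$. This is a finite homogeneous linear system over $K^+$.

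Conversely, any solution $y$ extends, through the Taylor coefficients of $\beta_yL^{-1}$, to a summable solution of all the balance equations. That extension is a multiple of $\pi$. Hence the system and the normalization $\sum_by_b+\Pi(1)\mathbf1=1$ determine $\pi$. The mean level is $\Pi'(1)\mathbf1$. This proves parts 2 and 3. ∎

### 2.4 Cuts and widths

A *component* is a strongly connected component $C$ of $H$. It is *closed* if no edge leaves it, and *open* otherwise. Its *period* $g_C$ is the greatest common divisor of the jumps of its cycles. We put $g_C=1$ if no cycle has a nonzero jump.

The edges inside $C$ define a graph on $\mathbb Z\times C$. A *level cut* splits this graph into a part containing all sufficiently low states and a part containing all sufficiently high states. Following [1], its *source* $(I,J)$ consists of the states of the lower and upper parts, respectively, that have an edge to the other part. The *widths* of $C$ are

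$$u_C=\frac{\min|I|}{g_C},\qquad d_C=\frac{\min|J|}{g_C},$$

where the two minima are taken separately over all level cuts.

**Lemma 3.** *The largest total jump of a family of vertex-disjoint cycles of $C$, possibly empty, is $g_Cu_C$. The smallest is $-g_Cd_C$.*

*Proof.* Let $U$ be the largest total. A cycle of jump $k>0$ lifts to $k$ disjoint paths from level $-\infty$ to level $+\infty$. Each meets $I$, so $|I|\ge U$.

Computing $U$ is an assignment problem in which a phase may be assigned to itself at weight zero. By duality, there are integers $i_v,j_v$ with

$$i_v+j_w\ge\ell(e)\ \text{ for }e:v\to w,\qquad i_v+j_v\ge0,\qquad\sum_v(i_v+j_v)=U.\tag{1}$$

Take the lower part $\{(n,v):n\le j_v\}$. Each of its sources satisfies $-i_v<n\le j_v$, so there are at most $U$ of them. The second statement is symmetric. ∎

In particular, the widths are integers and can be computed in polynomial time.

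## 3 Closed form, cuts, and widths

### 3.1 Main theorem

Put $m_C=u_C+d_C-1$ if $C$ is closed, and $m_C=u_C+d_C$ if $C$ is open. Call $C$ *active* if $0<u_C<m_C$.

**Theorem 4.** *In a level-homogeneous chain with free rates, each stationary probability and the mean level have degree and Galois group*

$$\prod_C\binom{m_C}{u_C}\qquad\text{and}\qquad\prod_{C\text{ active}}S_{m_C}.$$

*Each is therefore rational if and only if no component is active. Each is solvable by radicals if and only if $m_C\le4$ for every active component.*

Section 3.3 counts the outer roots, and Section 3.4 finds their Galois group. Section 3.5 completes the proof by recovering the set of outer roots from any one stationary probability.

### 3.2 Illustrative examples

All rates in the following table are free.

| Repeating part of the chain | $u$ | $d$ | Degree | Solvable by radicals |
|---|---|---|---|---|
| Arrival batches of sizes $1,\dots,k$, single services | $k$ | $1$ | $1$ | always |
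| Single arrivals, service batches of sizes $1,\dots,k$ | $1$ | $k$ | $k$ | iff $k\le4$ |
| Births and deaths in an irreducible $k$-state environment | $k$ | $k$ | $\binom{2k-1}k$ | iff $k\le2$ |

For the unidirectional graphs of [4], every component is a single phase. The active components are the open phases with both births and deaths, and each contributes one square root.

Suppose that $H$ is strongly connected with period one. If $d=1$, there are arbitrarily large finite sets of states that are entered from a single state. All ratios $\pi_x/\pi_y$ are then rational, even when the rates depend on the level. Theorem 4 shows that this cut argument accounts for every such chain with a rational stationary distribution.

### 3.3 The widths count the roots

Let $L_C$ be the diagonal block of $L$ on $C$, so that $\det L=\prod_C\det L_C$. Let $\chi_C(\theta)$ be the Perron eigenvalue of $-L_C(e^\theta)$, with right eigenvector $h>0$. We use standard properties of Markov additive processes [16, Chapter XI]. The function $\chi_C$ is analytic and convex. Its derivative is the drift of the level under the *tilted rates* $q_ee^{\theta\ell(e)}h_w/h_v$ on the edges inside $C$. Moreover, $\chi_C(0)$ is zero if $C$ is closed and negative if $C$ is open.

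The determinant of $L_C(z)$ depends only on $Z=z^{g_C}$. Define $F_C(Z)=Z^{d_C}\det L_C(z)$ if $C$ is open, and divide this by $Z-1$ if $C$ is closed.

**Lemma 5.** *Generic rates are stable if and only if every closed component has negative drift, and such rates exist. At these rates, $F_C$ is a polynomial of degree $m_C$ with $F_C(0)\ne0$. Exactly $u_C$ of its roots are outer, meaning that $|Z|>1$.*

*Proof.* By irreducibility, a closed component has a cycle of negative jump. Concentrating the rates on this cycle and on a forest leading to it makes the drift negative. The drift is thus a nonzero rational function, and it does not vanish at generic rates.

A positive drift makes the chain transient. If all drifts are negative, then $\chi_C(\theta)<0$ for all $C$ and all small $\theta>0$. Hence $h=L(e^\theta)^{-1}\mathbf1$ is positive, and Foster's criterion applies to $e^{\theta n}h_v$.

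Expanding each row gives Forman's formula [17]:

$$\det L_C(z)=\sum_f\ \prod_{v\in C}q_{f(v)}\prod_{\text{cycles }\gamma\text{ of }f}\bigl(1-z^{\ell(\gamma)}\bigr),$$

where $f$ chooses one outgoing edge at each phase. Different choices give different monomials in the rates. A nonempty optimal family of positive cycles extends to a choice $f$ with no further cycle. If there is no positive cycle, take a forest leading to an exit or to a negative cycle. By Lemma 3, the highest exponent is therefore $g_Cu_C$. Likewise, the lowest is $-g_Cd_C$.

Fix a small $\theta>0$. On the circle $|z|=e^\theta$, the matrix $L_C(z)$ is strictly diagonally dominant with respect to the Perron weights. It remains so along the linear homotopy to $\operatorname{diag}(q_v)$. Its determinant thus has winding number zero. The number of zeros outside the circle equals the order of the pole at infinity, which is $g_Cu_C$. ∎

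### 3.4 The roots have full symmetric group

**Proposition 6.** *The Galois group of $\prod_{C\text{ active}}F_C$ is $\Gamma=\prod_{C\text{ active}}S_{m_C}$, over both $\mathbb C(q)$ and $\mathbb Q(q)$.*

*Proof.* It suffices to work over $\mathbb C(q)$. The polynomials $F_C$ involve disjoint sets of variables, so we may treat one active component and drop the index $C$. Conjugating $L_C$ by a diagonal matrix of powers of $z$, and substituting $Z=z^g$, reduces to the case $g=1$. Note that $u,d\ge1$.

We first free the diagonal. Introduce variables $x_e$ for the edges inside $C$ and $t_v$ for its phases. Call them collectively $\xi$, and let $N$ be their number. Put

$$A(z)_{vw}=\sum_{e:v\to w}x_ez^{\ell(e)},\qquad M(z)=\operatorname{diag}(t)-A(z),\qquad f=z^d\det M(z).$$

Each family of disjoint cycles contributes to $f$ its own monomial in $\xi$, multiplied by $\pm z^{d+k}$, where $k$ is its total jump. So $f$ has degree $u+d$ in $z$, and degree one in each variable of $\xi$. Steps 1–3 show that its Galois group over $\mathbb C(\xi)$ is primitive and contains a transposition. By Jordan's theorem, it is then $S_{u+d}$.

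**Step 1: The group is transitive.** Let $\Delta=\det M(1)$. This polynomial is linear and homogeneous in the variables of each row, and in those of each column. In a factorization, all variables of one row or column therefore lie in the same factor. The variable $t_v$ links row $v$ to column $v$, and $C$ is connected, so $\Delta$ is irreducible. (This argument goes back to Frobenius.) The substitution $x_e\mapsto x_ez^{\ell(e)}$ is an automorphism of $\mathbb C[\xi,z^{\pm1}]$. Hence $f$ is irreducible.

**Step 2: The group is primitive.** Suppose that the roots form $k\ge2$ blocks of size $j\ge2$. Let $W$ be the span, over the algebraic closure of $\mathbb C(\xi)$, of the $k$ monic polynomials whose root sets are the blocks.

Fix a variable $y$ of $\xi$, and let $K_y$ be the field generated over $\mathbb C$ by the others. Since $f$ is irreducible and has degree one in $y$, a root $z_1$ satisfies $\mathbb C(\xi,z_1)=K_y(z_1)$. By Lüroth's theorem, the intermediate field belonging to the block of $z_1$ is $K_y(\psi(z_1))$, where $\psi=\psi_1/\psi_2\in K_y(z)$ has degree $j$. The block polynomials are proportional to $\psi_1-\psi(z_i)\psi_2$. Thus $W$ has dimension two and is defined over $K_y$.

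This holds for every $y$. The reduced echelon basis $\varphi_1,\varphi_2$ of $W$ therefore has coefficients in $\bigcap_yK_y=\mathbb C$, and $\varphi_1/\varphi_2$ has degree $j$.

Now $f$ is a form of degree $k$ in $\varphi_1,\varphi_2$. So is the coefficient in $f$ of each monomial in $\xi$. These coefficients include $z^d$, and $-z^{d+\ell(\gamma)}$ for each cycle $\gamma$. Hence every $z^{\ell(\gamma)}$ lies in $\mathbb C(\varphi_1/\varphi_2)$. Since $g=1$, so does $z$. This contradicts $j\ge2$.

**Step 3: The group contains a transposition.** Set all $x_e=1$. There are cycles of both signs, so the Perron eigenvalue of $A(e^\theta)$ attains a minimum at some $\theta_0$. The second derivative of its logarithm there is the asymptotic variance of a driftless Markov additive process. This variance is positive because some cycle has nonzero jump.

Set all $t_v$ equal to the minimum. Then $e^{\theta_0}$ is a root of $f$ of multiplicity exactly two. The adjugate of $M(e^{\theta_0})$ is positive, so no coordinate of $\nabla_\xi f$ vanishes there.

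Near this point, solve $\partial_zf=0$ for $z=\zeta(\xi)$. The equation $f(\xi,\zeta(\xi))=0$ defines a smooth hypersurface $\Sigma$ with normal vector $\nabla_\xi f(\xi,\zeta)$.

By complementary slackness in (1), the leading coefficient of $f$ omits any $t_v$ with $i_v+j_v>0$, and such a $v$ exists. Since $\Sigma$ is locally a graph over the other variables, this coefficient is nonzero on a dense subset of $\Sigma$. The same holds for the constant coefficient. After shrinking $\Sigma$, we may assume that both are nonzero and that the roots are analytic on $\Sigma$, with constant multiplicities.

Suppose that $\eta\ne\zeta$ is another multiple root. Differentiating $f(\xi,\eta(\xi))=0$ along $\Sigma$ shows that $\nabla_\xi f(\xi,\eta)$ is a multiple of $\nabla_\xi f(\xi,\zeta)$. At any root, the adjugate of $M$ has rank at most one. For each cycle $\gamma$, this gives

$$\prod_{e\in\gamma}(-\partial_{x_e}f)=z^{\ell(\gamma)}\prod_{v\in\gamma}\partial_{t_v}f.$$

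If the multiple were nonzero, we would get $\eta^{\ell(\gamma)}=\zeta^{\ell(\gamma)}$ for all $\gamma$, and so $\eta=\zeta$. Hence $\nabla_\xi f(\xi,\eta)=0$ throughout $\Sigma$.

The set $\{f=0,\ \nabla_\xi f=0,\ z\ne0\}$ thus has dimension at least $N-1$. By the substitution of Step 1, it is isomorphic to the product of $\mathbb C^*$ and the singular locus of $\{\Delta=0\}$. That locus must have an irreducible component $X$ of codimension at most two in $\mathbb C^N$.

For any variable $y$, write $\Delta=\Delta_0+y\Delta_1$, with $\Delta_0,\Delta_1$ coprime and independent of $y$. The set $\{\Delta_0=\Delta_1=0\}$ contains $X$ and has codimension at least two. So $X$ is one of its components, and is invariant under translation of $y$. As this holds for all $y$, we get $X=\mathbb C^N$, a contradiction.

Therefore $\zeta$ is the only multiple root, and a small loop around $\Sigma$ acts as a transposition.

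**Step 4: Return to transition rates.** Suppose that $C$ is open, with an exit edge at $v_0$. Let $h$ be column $v_0$ of $M(1)^{-1}$. Its entries are nonzero, since they are positive for positive $x$ and large $t$. Set $q_e=x_eh_w/h_v$ inside $C$. Give the chosen exit edge rate $1/h_{v_0}$, and all other exit edges rate zero. Then $L_C(z)=\operatorname{diag}(h)^{-1}M(z)\operatorname{diag}(h)$. By specialization, $F_C$ has group $S_{u+d}$.

Suppose that $C$ is closed. Adjoin a root $z_1$ of $f$. Since $f$ is irreducible, $\partial_{t_v}f(z_1)\ne0$ for all $v$. So $M(z_1)$ has a right null vector $h$ with no zero entry. Set $q_e=x_ez_1^{\ell(e)}h_w/h_v$. Then $L_C(z)=\operatorname{diag}(h)^{-1}M(z_1z)\operatorname{diag}(h)$, and the roots of $F_C$ become $z_i/z_1$ for $i\ge2$. Their group over $\mathbb C(\xi,z_1)$ is $S_{u+d-1}$. We conclude by specialization. ∎

Take two generic stable rate vectors. By Lemma 5 and Proposition 6, the isomorphism between their fields extends to one that maps outer roots to outer roots. By Lemma 2(3), algebraic statements about $\pi$ can therefore be checked at any generic stable vector.

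### 3.5 One probability determines the outer roots

Let $\Gamma^+=\prod_{C\text{ active}}(S_{u_C}\times S_{m_C-u_C})$ be the subgroup that preserves the outer roots of each $F_C$. It fixes $K^+$.

**Lemma 7.** *An element of $\Gamma$ that fixes all ratios $\pi_b/\pi_{b'}$, for $b,b'\in\mathcal B$, belongs to $\Gamma^+$.*

*Proof.* Let $C$ be active. We first show that some pole of $\Pi$ is a zero of $\det L_C$.

Since $C$ has a positive cycle, $\chi_C(\theta)\to\infty$ as $\theta\to\infty$. So there is $\theta>0$ with $\chi_C(\theta)=0$ and $\chi_C'(\theta)>0$. Every other component from which $C$ can be reached is open. Choose its rates close to those of a forest leading to its exits. Its determinant then has no zero with $1\le|z|\le e^\theta$.

Suppose that no pole of $\Pi$ is a zero of $\det L_C$. Since $L$ is block triangular, the entries of $\Pi$ on $C$ converge at $e^\theta$. Thus $\rho(n,v)=\pi_{n,v}e^{\theta n}h_v$ is a finite measure on $\{n\ge1\}\times C$, where $h$ is the Perron vector.

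The tilted rates sum to $q_v$ at each phase. By the balance equations, $\rho$ is subinvariant for the tilted chain killed below level one. Started from a state $x$, that chain has distribution at most $\rho/\rho(x)$ at all times. But its drift is positive, so from a high state it escapes to infinity with positive probability. This is a contradiction.

Now let $\mathcal Z_C$ be the set of roots of $F_C$ of the form $z^{g_C}$, with $z$ a pole of $\Pi$. It is nonempty and consists of outer roots. By Lemma 2(1), it is preserved by every element of $\Gamma$ that fixes the boundary ratios. This includes $\Gamma^+$, so $\mathcal Z_C$ is the set of all outer roots of $F_C$. The lemma follows. ∎

*Proof of Theorem 4.* Let $\tau_b$ be the mean holding time at $b\in\mathcal B$. Let $K_0$ be generated by the $q_e$ and the routing probabilities at the boundary states. Then $K=K_0(\tau)$, and the $\tau_b$ are algebraically independent over $K_0$.

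Let $y$ be the stationary distribution when all $\tau_b$ are replaced by one, and let $Y$ be its mass outside $\mathcal B$. By Lemma 2, these numbers lie in the splitting field of the active $F_C$ over $K_0$. Let $\phi$ be a stationary probability or the mean level. Changing the holding times gives

$$\frac{\tau_\phi}{\phi}=\sum_{b\in\mathcal B}\tau_b\frac{y_b}{y_\phi}+\frac{Y}{y_\phi}.$$

Here $y_\phi$ is the corresponding quantity for $y$. The factor $\tau_\phi$ is $\tau_b$ if $\phi=\pi_b$ with $b\in\mathcal B$, and is one otherwise.

If an element of $\Gamma$ fixes $\phi$, comparing coefficients of the $\tau_b$ shows that it fixes every $y_b/y_\phi$. By Lemma 7, it lies in $\Gamma^+$. So the stabilizer of $\phi$ is exactly $\Gamma^+$, and the degree is the index of $\Gamma^+$ in $\Gamma$. Finally, $S_m$ acts faithfully on the $u$-subsets when $0<u<m$, so the Galois group is $\Gamma$. ∎

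## 4 Identical servers

### 4.1 Main theorem

A *service diagram* is a strongly connected loopless directed graph on $p$ phases and one further vertex $o$. Its edges carry free positive weights. A job starts by choosing an edge out of $o$, with probability proportional to its weight. It then moves with the weights as rates, and finishes when it returns to $o$. Let $r$ be the least number of phases that a job can visit.

Jobs arrive in a Poisson process of rate $\lambda$, a further free variable. They are served in order of arrival by $c$ servers, which all use the same diagram and the same weights.

**Theorem 8.** *For every service diagram with free weights, the mean waiting time satisfies the following.*

1. *It is rational if and only if $c=1$, or $p=1$, or $c=p=r=2$.*
2. *It is solvable by radicals if and only if $c=1$, or $p\le2$, or $(c,p)=(2,3)$ and $r\ge2$.*
3. *When it is not solvable by radicals, its Galois group has the quotient $S_m$, where*

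$$m=\binom p2+p-1-\Bigl\lfloor\frac r2\Bigr\rfloor\quad\text{if }c=2,\qquad m=p^2+p-r-1\quad\text{if }c\ge3.$$

Two features of Section 3 are lost. The determinant now factors because the servers are identical, and the boundary has no free holding times. Sections 4.2 and 4.3 deal with the first difficulty. Section 4.4 deals with the second and completes the proof.

### 4.2 The service transform has full monodromy

Let $a$ be the row vector of entry probabilities, and $-T$ the generator restricted to the phases. Let $\kappa=T\mathbf1$ be the vector of exit rates. The service time has Laplace transform $b(s)=a(sI+T)^{-1}\kappa$, and

$$\det(sI+T-\kappa a/z)=\det(sI+T)\bigl(1-b(s)/z\bigr).$$

Write $s_1(z),\dots,s_p(z)$ for the eigenvalues of $-T+\kappa a/z$.

As in Section 3.4, the constraint $T\mathbf1=\kappa$ can be lifted. Take positive weights on the diagram and any diagonal that makes $T$ a nonsingular M-matrix. Conjugating by $\operatorname{diag}(T^{-1}\kappa)$ and rescaling $a$ restores the constraints, and changes $b$ only by a constant factor. Applied to $T+\theta I$, this shows that the *tilted transform* $b(s+\theta)/b(\theta)$ comes from the same diagram, with weights rational in $\theta$.

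**Lemma 9.** *For generic weights, the following hold.*

1. *The eigenvalues $\mu_1,\dots,\mu_p$ of $T$ are linearly independent over $\mathbb Q$.*
2. *No right eigenvector of $T$ is orthogonal to $a$, and no left eigenvector is orthogonal to $\kappa$.*
3. *The function $b$ has degree $p$ and vanishes to order $r$ at infinity.*
4. *The monodromy group of $s_1(z),\dots,s_p(z)$ is $S_p$.*

*Proof.* Parts 1 and 2 say that certain polynomials in the entries do not vanish. They are invariant under conjugation, so we may check them at one point with an unconstrained diagonal. For part 1, take $T$ diagonal.

For part 2, keep only a spanning forest directed away from the entry phases, with these phases as roots, and take distinct diagonal entries. The right eigenvector belonging to phase $v$ is supported exactly on the path from its root to $v$. It is therefore not orthogonal to $a$. The statement about $\kappa$ is symmetric.

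By part 2, each $-\mu_i$ is a pole of $b$. In the expansion $b(s)=\sum_ka(-T)^k\kappa\,s^{-k-1}$, the first nonzero term has $k=r-1$. This proves part 3.

We prove part 4 by induction on $p$, the case $p=1$ being trivial. Take a minimal strongly connected spanning subgraph, and an ear decomposition of it starting at $o$. By minimality, the last ear has an interior phase $v$, which has one incoming and one outgoing edge.

Let the weights of the deleted edges tend to zero and the rate out of $v$ tend to infinity, through generic values. Then $b$ converges, locally uniformly away from the poles, to $\varepsilon+(1-\varepsilon)\tilde b$. Here $\tilde b$ is a generic transform of the diagram in which $v$ is bypassed. The constant $\varepsilon<1$ is zero unless both neighbors of $v$ are $o$.

Choose finitely many loops of regular values, avoiding $\varepsilon$, that generate the monodromy group $S_{p-1}$ of the limit. Close to the limit, $p-1$ of the solutions of $b(s)=z$ follow the limiting solutions along these loops, by Hurwitz's theorem. So the monodromy group of $b$ contains $S_{p-1}$ as a point stabilizer. It is transitive, so it is $S_p$. All generic weights are conjugate under automorphisms of $\mathbb C$, and hence give the same group. ∎

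### 4.3 The roots lie on a line section

Let $P_j(x_1,\dots,x_p)$ be the generating polynomial of the stationary probabilities with $j$ jobs present. The exponent of $x_v$ counts the servers in phase $v$, so $P_j$ is homogeneous of degree $\min(j,c)$. Put

$$\mathsf a=\sum_va_vx_v,\qquad \mathsf D=\sum_v\kappa_v\partial_{x_v},\qquad \mathsf T=\sum_{v,w}T_{vw}x_w\partial_{x_v}.$$

With $P_{-1}=0$, the balance equations are

$$(\lambda+\mathsf T)P_j=\begin{cases}\lambda\mathsf aP_{j-1}+\mathsf DP_{j+1},&j<c,\\ \lambda\mathsf aP_{c-1}+\mathsf{aD}P_{c+1},&j=c,\\ \lambda P_{j-1}+\mathsf{aD}P_{j+1},&j>c.\end{cases}\tag{2}$$

This is a level-homogeneous chain with level $j-c$. Its matrix $L(z)$ is the operator $\lambda(1-z)+\mathsf T-\mathsf{aD}/z$ on forms of degree $c$.

The derivation $-\mathsf T+\mathsf{aD}/z$ acts on the coefficient rows of linear forms as $-T+\kappa a/z$. Its eigenvalues in degree $c$ are therefore

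$$\sigma_n(z)=\sum_in_is_i(z),\qquad n\in\mathbb Z_{\ge0}^p,\quad \sum_in_i=c.$$

Group the vectors $n$ into orbits $\nu$ under permutation of coordinates, written as partitions of $c$. Define

$$R_\nu(z,\sigma)=\prod_{n\in\nu}\bigl(\sigma-\sigma_n(z)\bigr).$$

This is a polynomial in $\sigma$ and $1/z$, with coefficients rational in the weights. Let $u_\nu=|\nu|$ and $d_\nu$ be its degrees in these two variables. Put $m_\nu=u_\nu+d_\nu$ and

$$F_\nu(z)=z^{d_\nu}R_\nu\bigl(z,\lambda(1-z)\bigr).$$

Then $F_\nu$ has degree $m_\nu$, and $\det L$ equals $\prod_\nu F_\nu$ up to a power of $z$.

**Proposition 10.** *At generic stable rates, $\prod_\nu F_\nu$ has simple roots, and $F_\nu$ has exactly $u_\nu$ outer roots. The Galois group of $\prod_{\nu\ne(c)}F_\nu$ is $\Gamma=\prod_{\nu\ne(c)}S_{m_\nu}$, over both $\mathbb C(q)$ and $\mathbb Q(q)$.*

*Proof.* For $x>0$, let $\chi(x)$ be the Perron eigenvalue of $-T+\kappa a/x$. Then $\operatorname{Re}\sigma_n(z)\le c\chi(|z|)$, which is at most zero for $|z|\ge1$. We have $\chi(1)=0$, and $-1/\chi'(1)$ is the mean service time. So stability gives $c\chi(x)<\lambda(1-x)$ for $x$ slightly above one.

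For such $x$ and for $t\in[0,1]$, the function $R_\nu(z,\lambda-t\lambda z)$ has no zero on $|z|=x$. At $t=0$, it has no zero or pole in $|z|\ge x$, including infinity. At $t=1$, it has a pole of order $u_\nu$ at infinity. The argument principle gives $u_\nu$ outer roots.

Now fix generic weights. The values $\sigma_n(\infty)=-n\cdot\mu$ are distinct. By Lemma 9(4), the equations $z^{d_\nu}R_\nu(z,\sigma)=0$ therefore define distinct irreducible plane curves $Y_\nu$, of degrees $m_\nu$.

The uniform position theorem states that the intersection of an irreducible complex plane curve with a generic line has full symmetric Galois group [18, Chapter III, §1]. If $m_\nu\ge2$, a general tangent to $Y_\nu$ is simply tangent at one point. It is transversal to the other curves, because distinct curves have distinct duals. It thus yields a transposition that acts on $Y_\nu$ alone. Hence the joint group for a generic line is $\prod_\nu S_{m_\nu}$.

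Adjoin one intersection point on $Y_{(c)}$. It has the form $(z_0,c\theta)$ with $z_0=b(\theta)$, and the line can be written as $\sigma=c\theta+\lambda(1-z/z_0)$. Over the resulting field $\mathbb C(\theta,\lambda)$, the points on the other curves still have group $\Gamma$.

Tilting by $\theta$ replaces $R_\nu(z,\sigma)$ with $R_\nu(z_0z,\sigma+c\theta)$. So the intersection points give the roots of the $F_\nu$ for the tilted weights, multiplied by $z_0$. Simplicity of the roots and the claim about $\Gamma$ follow by specialization. ∎

As in Section 3.4, the mean waiting time therefore has the same minimal polynomial at all generic stable rates.

We next compute the degrees that we need. The number $d_\nu$ is the sum, over $n\in\nu$, of the pole orders of $\sigma_n$ at $z=0$. By Lemma 9(3), $p-r$ of the $s_i$ stay bounded there. The other $r$ have the form $\alpha\omega z^{-1/r}+O(1)$, where $\alpha\ne0$ and $\omega$ runs over the $r$th roots of unity. In particular, $d_\nu\le u_\nu$.

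For $\nu=(c)$, we get $u_\nu=p$ and $d_\nu=1$. The one root that is not outer is $z=1$, so this factor contributes nothing to $K^+$.

For $c,p\ge2$, consider $\nu=(c-1,1)$. Exactly $r(2p-r-1)$ ordered pairs of distinct branches include an unbounded one. For each such pair, $(c-1)s_i+s_j$ has pole order $1/r$, with one exception. If $c=2$ and the two roots of unity are opposite, the sum is bounded. For $c=2$ the pairs are also unordered. Therefore

$$(u_\nu,d_\nu)=\begin{cases}\bigl(\binom p2,\ p-1-\lfloor r/2\rfloor\bigr),&c=2,\\ \bigl(p(p-1),\ 2p-r-1\bigr),&c\ge3.\end{cases}\tag{3}$$

### 4.4 Light traffic separates the mean from its conjugates

Let $\Lambda$ be the mean number of waiting jobs. By Little's law, the mean waiting time is $\Lambda/\lambda$. In light traffic, $\Lambda$ is $O(\lambda^{c+1})$. We show that the conjugates obtained by exchanging one root are at least of order $\lambda^c$.

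**Lemma 11.** *If $\gamma\in\Gamma$ sends exactly one outer root to a root that is not outer, then $\gamma(\Lambda)\ne\Lambda$.*

*Proof.*

**Step 1: Expand in modes.** By (2), the series $\Psi(z)=\sum_{j\ge0}P_{c+j}z^j$ satisfies

$$\bigl(\lambda(1-z)+\mathsf T-\mathsf{aD}/z\bigr)\Psi=\lambda\mathsf aP_{c-1}-\mathsf{aD}P_c/z.$$

So $\Psi$ is a rational function that vanishes at infinity. Its poles are simple and lie at outer roots. Partial fractions give forms $\phi_\zeta$ in the kernel of $L(\zeta)$ such that

$$P_{c+j}=\sum_\zeta\zeta^{-j}\phi_\zeta,\qquad 1=\sum_{j<c}P_j(\mathbf1)+\sum_\zeta\frac{\zeta\,\phi_\zeta(\mathbf1)}{\zeta-1},\qquad\Lambda=\sum_\zeta\frac{\zeta\,\phi_\zeta(\mathbf1)}{(\zeta-1)^2},\tag{4}$$

where $\zeta$ runs over the outer roots. Extend $\gamma$ to the algebraic closure of the field of free variables. Applying it gives another solution of (2) and (4), in which $\gamma(\Lambda)$ replaces $\Lambda$ and one outer root is replaced by a root $\zeta_*$ of some $F_\nu$ with $\nu\ne(c)$.

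**Step 2: Locate the roots.** Embed this algebraic closure in the field of complex Puiseux series in $\lambda$, keeping the weights fixed. Use the ultrametric absolute value that is trivial on $\mathbb C$ and has $|\lambda|<1$. For a form, let $\|\cdot\|$ be the largest absolute value of a coefficient. This norm is multiplicative and is unchanged by constant changes of basis.

For each $n$, the equation $\lambda(1-z)=\sigma_n(z)$ has a root $\zeta_n=n\cdot\mu/\lambda+O(1)$. This gives $u_\nu$ large roots of $F_\nu$. By Proposition 10, we can choose the embedding so that the $\zeta_n$ are exactly the outer roots.

At $\lambda=0$, the polynomial $F_\nu$ becomes $z^{d_\nu}R_\nu(z,0)$, which has degree $d_\nu$. So $\zeta_*$ is bounded, and its constant term is a root of this polynomial. That root is neither one nor zero, for the following reasons.

- The matrix $-T+\kappa a$ is an irreducible generator. Hence $\operatorname{Re}\sigma_n(1)<0$ for all $n\in\nu$, since $\nu\ne(c)$.
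- The coefficient of $z^{-d_\nu}$ in $R_\nu$ is a nonzero polynomial in $\sigma$. Tilting translates its argument by $c\theta$, so it does not vanish at $\sigma=0$ for generic weights.

Thus $|\zeta_*|=|\zeta_*-1|=1$.

**Step 3: Describe the modes.** Let $y_1,\dots,y_p$ be linear eigenforms of $\mathsf T$. The monomials $y^n$ have the distinct nonzero eigenvalues $n\cdot\mu$. A form $\phi$ in the kernel of $L(\zeta_n)$ satisfies $\|(\mathsf T-n\cdot\mu)\phi\|\le|\lambda|\,\|\phi\|$. It is therefore a scalar multiple of $y^n+O(\lambda)$.

The kernel of $L(\zeta_*)$ is a line, since the root is simple. It is spanned by a product of $c$ linear forms whose coefficient rows $\rho$ are left eigenvectors of $-T+\kappa a/\zeta_*$. Normalize such a row by $\|\rho\|=1$. Its eigenvalue $s$ has $|s|\le1$, and

$$s\,\rho\mathbf1=(1/\zeta_*-1)\,\rho\kappa.$$

If $|\rho\mathbf1|<1$, then $|\rho\kappa|<1$. The constant term of $\rho$ would then be a left eigenvector of $T$ orthogonal to $\kappa$, contrary to Lemma 9(2). Hence every $\phi$ in the kernel of $L(\zeta_*)$ satisfies

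$$|\phi(\mathbf1)|=\|\phi\|.\tag{5}$$

**Step 4: Use the boundary equations.** Consider any solution of (2) with $\|P_{c+1}\|<\|P_c\|$. The operator $\mathsf T$ preserves the norm in positive degree. Descending from $j=c$ to $j=1$, equation (2) shows that $\lambda\mathsf aP_{j-1}$ equals $\mathsf TP_j$ up to a term of smaller norm. It follows that

$$\|P_j\|=|\lambda|^j|P_0|\quad(j\le c),\qquad P_c=\frac{\lambda^cP_0}{c!}\,(\mathsf T^{-1}\mathsf a)^c+\text{a term of smaller norm}.\tag{6}$$

By Lemma 9(2), the linear form $\mathsf T^{-1}\mathsf a$ involves every $y_i$. So the coefficient of *every* monomial $y^n$ in $P_c$ has absolute value $\|P_c\|$.

**Step 5: Compare the two solutions.** For the true solution, Step 3 gives $\|P_c\|=\max_n\|\phi_{\zeta_n}\|$ and $\|P_{c+1}\|\le|\lambda|\,\|P_c\|$. So (6) applies, and the normalization in (4) gives $|P_0|=1$. Therefore $|\Lambda|\le|\lambda|^{c+1}$.

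In the conjugate solution, one root $\zeta_{n_0}$ is missing. Put $\delta=\max_{n\ne n_0}\|\phi_{\zeta_n}\|$ and $\delta_*=\|\phi_{\zeta_*}\|$. Suppose that $\delta_*<\delta$. Then $\|P_{c+1}\|<\|P_c\|=\delta$, while the coefficient of $y^{n_0}$ in $P_c$ has absolute value less than $\delta$. This contradicts Step 4, so $\delta\le\delta_*$.

Thus $\|P_j\|\le\delta_*$ for $j\ge c$. Descending through (2) gives $\|P_j\|\le|\lambda|^{j-c}\delta_*$ for $j\le c$. The normalization in (4) now forces $\delta_*\ge|\lambda|^c$.

In the sum for $\gamma(\Lambda)$, the term of $\zeta_*$ has absolute value $\delta_*$, by (5). Every other term has absolute value at most $|\lambda|\delta_*$. Hence $|\gamma(\Lambda)|=\delta_*\ge|\lambda|^c>|\Lambda|$. ∎

*Proof of Theorem 8.* By Lemma 2, $\Lambda\in K^+$. If $c=1$ or $p=1$, the only orbit is $(c)$. If $c=p=r=2$, the other orbit has $d_\nu=0$ by (3). In these cases $\Lambda$ is rational.

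If $p=2$, then $m_\nu\le2u_\nu\le4$ for every $\nu$. If $(c,p)=(2,3)$ and $r\ge2$, the only orbit other than $(c)$ has $m_\nu=4$. In these cases $\Gamma$ is solvable.

Outside the cases listed in part 1, the orbit $\nu=(c-1,1)$ has $d_\nu\ge1$ by (3). By Lemma 11, a transposition of an outer root with a root that is not outer moves $\Lambda$. So $\Lambda$ is not rational.

Outside the cases listed in part 2, the same orbit has $m=m_\nu\ge5$, with the value stated in part 3. Let $\Gamma_0$ be the kernel of the action of $\Gamma$ on the conjugates of $\Lambda$. Suppose that $\Gamma_0$ projects nontrivially onto the factor $S_m$. Taking commutators with this factor shows that $\Gamma_0$ contains a nontrivial normal subgroup of $S_m$, and hence contains $A_m$. But $A_m$ contains a 3-cycle involving both kinds of roots, and this 3-cycle moves $\Lambda$ by Lemma 11. So the projection is trivial, and $S_m$ is a quotient of the Galois group $\Gamma/\Gamma_0$. ∎

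## 5 Examples

### 5.1 Two servers and three phases

Put three phases in parallel, so that the service time is hyperexponential and $r=1$. With two servers, the factor $F_{(1,1)}$ is, up to sign, the quintic

$$z^2\det(sI+T-\kappa a/z),\qquad\text{where }s=a\kappa/z-\operatorname{tr}T-\lambda(1-z).$$

It has three outer roots and Galois group $S_5$. The stabilizer of the mean waiting time is a proper subgroup containing the maximal subgroup $S_3\times S_2$. The mean waiting time therefore has degree exactly ten, and is not solvable by radicals.

If the three phases are in series, then $r=3$. The quintic becomes a quartic, and a formula in radicals exists. With three servers, the same diagram gives the quotient $S_8$, and no such formula exists.

### 5.2 Multiserver jobs

The saturated multiserver-job chain of [1, Section 5.1] has graph-based product form. It has eleven completion states $0,\dots,10$ and ten arrival states $\bar0,\dots,\bar9$. To feed this graph from an external queue, add a loop of jump $+1$ at each completion state. Give jump $-1$ to each edge leaving an arrival state, and jump zero to the other edges.

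The loops show that $u=11$ and that the period is one. The cycles $i\to\bar i\to i$ for $0\le i\le5$, together with

$$6\to\bar6\to\bar7\to\bar8\to\bar9\to9\to8\to7\to6,$$

are disjoint and cover all the arrival states. So $d=10$. With free rates, every stationary probability of a level-homogeneous chain over this graph has degree $\binom{20}{11}=167{,}960$ and Galois group $S_{20}$. The graph-based product form of the saturated system thus gives way, in the open system, to a distribution that is not solvable by radicals.
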